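\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\val}[1]{\langle #1 \rangle}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\kabs}[1]{|#1|_{\K}}

\begin{document}

\title{Wall's theorem on normal numbers holds exactly in Pisot bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Wall's theorem states that normality in an integer base is preserved by
  the maps $x \mapsto ax+b$ with $a \ne 0$ and $b$ rational.  We prove that
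  it holds for greedy expansions in a real base $\beta>1$ if and only if
  $\beta$ is a Pisot number.  More precisely, let $a \ne 0$ be a real number
  such that $\log|a|/\log\beta$ is irrational.  Some affine map of
  slope~$a$ preserves normality in base~$\beta$ on some interval if and
  only if $\beta$ is a Pisot number and $a \in \Q(\beta)$.  No assumption is
  made on~$\beta$ or on the $\beta$-shift.
\end{abstract}

\section{Introduction}

In this paper, we determine the real bases in which normality is compatible
with rational arithmetic.  For an integer base, Wall~\cite{Wall49} proved
that $ax+b$ is normal whenever $x$ is normal and $a \ne 0$ and $b$ are
rational.  We show that, among all real numbers $\beta>1$, this property
characterizes the Pisot numbers.

A number is normal in base~$\beta$ if each block occurs in its greedy
expansion with the frequency prescribed by the Parry measure
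\cite{Renyi57,Parry60,Bertrand96}.  \'Alvarez and Carton~\cite{AlvarezCarton}
proved that the normal sequences of a shift of finite type are those that no
bounded-to-one transducer compresses.  They name $\beta$-shifts as a
motivation, and their example of a transducer is multiplication by~$3$ in
base~$2$.  Incompressibility explains why such a multiplication preserves
normality.  The explanation remains valid in a Pisot base, where carries
take finitely many values~\cite{Frougny92}.  It breaks down elsewhere:
normalization on all alphabets is computable by finite automata only in
Pisot bases~\cite{BerendFrougny94}.  This does not tell whether Wall's
theorem itself fails, since normality is only a statistical property.

We know of no published result deciding the question for a non-Pisot base.
The criterion of Hochman and Shmerkin~\cite{HochmanShmerkin15} for normality
in fractal sets needs a Pisot base, and it does not cover measures that are
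self-similar with ratio~$1/\beta$.  Fourier decay does not imply normality
in a general base, as an example of Wu shows~\cite[Sect.~4.2]{Algom25}.  The
closest result is due to Manai~\cite{Manai26}, who proved by Fourier
analysis that in an integer base only rational multipliers preserve
normality.

We make two contributions.  The first one holds for every base and every
non-zero slope~$a$.  An affine map is computed by a transducer whose states
are real numbers.  We prove that if the map preserves normality, then some
pairs of states are joined by almost as many transitions as possible.  In
particular $a \in \Q(\beta)$, which extends Manai's theorem to all real
bases.  The second contribution is the characterization.  When
$\log|a|/\log\beta$ is irrational, some affine map of slope~$a$ preserves
normality on an interval exactly when $\beta$ is a Pisot number and
$a\in\Q(\beta)$.  Transcendental bases and Salem bases are included.  For
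instance, in base~$3/2$, in base~$\pi$ and in each Salem base, there is a
normal number $x<1/2$ such that $2x$ is not normal.  The sufficiency of the
Pisot condition is the easy direction, and its proof uses a known method
\cite{Blanchard93,Frougny92,AlvarezCarton}.

The proofs borrow several ideas.  Translations with positive entropy destroy
normality in an integer base by a theorem of Rauzy~\cite{Rauzy76}, and
Lemma~\ref{lem:rich} is a finite statement in that spirit.  Entropy between
two scales and decompositions into two-point laws are used as in the work of
Hochman~\cite{Hochman14} and Varj\'u~\cite{Varju19} on self-similar
measures.  The functions $\Phi$ and~$G_f$ of Section~\ref{sec:main} are akin
to the self-similar cocycles of substitutions~\cite{DKT96}.  For Salem
numbers, the motion of the conjugates of modulus one was studied by
Boyd~\cite{Boyd96} and by Lindenstrauss and Schmidt~\cite{LS05}.

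Section~\ref{sec:prelim} recalls $\beta$-expansions and normality.
Section~\ref{sec:trans} describes the transducer of an affine map, and
Section~\ref{sec:coinc} proves the first result.  The characterization is
the subject of Section~\ref{sec:main}.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

The length of a word~$w$ is $|w|$, and $|w|_v$ is the number of occurrences
of~$v$ in~$w$.  We write $|J|$ for the Lebesgue measure of a set
$J\subset\R$ and $\#E$ for the cardinality of a finite set~$E$.  Intervals
have positive length.  Logarithms, Shannon entropy~$H$ and mutual
information~$I$ are in base~$2$.

A \emph{Pisot number} is an algebraic integer $\beta>1$ whose other
conjugates have modulus less than~$1$.  The integers $2,3,\ldots$ are Pisot
numbers.  A \emph{Salem number} is an algebraic integer $\beta>1$ whose
other conjugates have modulus at most~$1$, with equality for at least one of
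them.  A Salem number is a unit.  Its conjugates are $\beta$, $1/\beta$ and
pairs of non-real numbers of modulus~$1$.

\subsection{Expansions and $\beta$-shifts}

Fix $\beta>1$ and let $T(u)=\beta u-\lfloor\beta u\rfloor$ on $[0,1)$.  The
\emph{digits} $d_n(u)=\lfloor\beta T^{n-1}u\rfloor$ of~$u$ belong to
$A=\{0,\ldots,\lceil\beta\rceil-1\}$.  The \emph{$\beta$-shift} is the
closure of the set of digit sequences.  For $w\in A^n$, put
$\val{w}=\sum_i w_i\beta^{n-i}$ and let $[w]$ be the set of numbers whose
digits start with~$w$.  If this set is not empty, it is called a
\emph{cylinder of level~$n$}.  It is then an interval, closed on the left
and open on the right, of length at most~$\beta^{-n}$ and with left endpoint
$\beta^{-n}\val{w}$.  On this interval, $T^nu=\beta^nu-\val{w}$.

The word~$w$ and its cylinder are \emph{full} if $|[w]|=\beta^{-n}$.  The
words $0^n$ are full, and so is a concatenation of full words.  We fix an
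integer~$q$ such that $10^{q-1}$ is full.  Among the cylinders of level
$n+1$ inside a cylinder of level~$n$, only the rightmost one can fail to be
full.  Put $C_0=\beta/(\beta-1)$.

\begin{lemma} \label{lem:count}
  There is $c_0\in(0,1)$ such that, for each~$n$, each interval
  $J\subset[0,1)$ meets at most $C_0|J|\beta^n+2n+1$ cylinders of level~$n$
  and contains at least $c_0|J|\beta^n-2n-3$ full cylinders of level~$n$.
\end{lemma}
\begin{proof}
  The interval meets at most $|J|\beta^n+2$ full cylinders of level~$n$,
  and at most one other cylinder of level~$n$ in each cylinder of level
  $n-1$.  The first bound follows by induction.

  Choose $j$ with $C_0\beta^{-j}\le1/4$ and put $c_0=3\beta^{-j}/4$.  The
  second bound is trivial if $n<j$.  Otherwise, the cylinders of level
  $n-j$ that meet~$J$ and are shorter than~$\beta^{-n}$ have total length
  at most $|J|/4+(2n+1)\beta^{-n}$.  Hence at least $c_0|J|\beta^n-2n-1$
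  other cylinders~$[w]$ of level $n-j$ meet~$J$.  All but two lie in~$J$,
  and for each of them $w0^j$ is full.
\end{proof}

\subsection{Normality}

The \emph{Parry measure}~$\mu$ is the unique $T$-invariant probability
measure equivalent to Lebesgue measure.  A number $x\in[0,1)$ is
\emph{normal} if each word~$v$ has frequency $\mu[v]$ in its digits.  Thus
$x$ is normal if and only if $Tx$ is.  We use three classical facts.
\begin{enumerate}[label=(P\arabic*),itemsep=0cm]
\item The density of~$\mu$ is at most~$C_0$ \cite{Renyi57,Parry60}.
\item The measure~$\mu$ is mixing.  Moreover, with $\bar d=\int d_1\,d\mu$,
  the difference $\int_Jd_n(u)\,du-\bar d\,|J|$ tends to~$0$ exponentially
  fast, uniformly over intervals~$J$ \cite{Rokhlin61,HofbauerKeller82}.
\item The $\beta$-shift has entropy $\log\beta$, and $\mu$ is its only
  measure of maximal entropy~\cite{Hofbauer78}.
\end{enumerate}

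\begin{definition}
  A word~$w$ is \emph{$r$-typical} if
  $\bigl||w|_v-\mu[v]\,|w|\bigr|\le|w|/r$ for each word~$v$ of length at
  most~$r$.
\end{definition}

For each~$r$ there is $c>0$ such that
\begin{equation} \label{eq:ld}
  \#\{w\in A^n : [w]\ne\emptyset \text{ and $w$ is not $r$-typical}\}
  =O(\beta^n2^{-cn}).
\end{equation}
Otherwise, for infinitely many~$n$, there would be $\beta^{n-o(n)}$ such
words in which the same~$v$ deviates in the same direction.  The usual proof
of the variational principle would then give a second measure of entropy
$\log\beta$.

\section{The transducer of an affine map} \label{sec:trans}

We restrict affine maps to cylinders on which the first digits of the image
are determined.  The next lemma provides such cylinders.  Put
$s_0=c_0/(4C_0)$.

\begin{lemma} \label{lem:good}
  There is a constant~$C_1$, depending only on~$\beta$, with the following
  property.  Let $F$ be an affine map of slope $a\ne0$ that sends an
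  interval $J\subset[0,1)$ into $[0,1)$.  Let $i\in\Z$ and
  $n\ge\max(0,-i)$ satisfy $|a|\beta^i\le s_0$ and
  $|J|\beta^n\ge C_1(n+|i|+1)$.  Then there are at least $c_0|J|\beta^n/4$
  full cylinders $[w]\subset J$ of level~$n$ such that the closure of~$[w]$
  lies in $[0,1)$ and the closure of $F([w])$ lies in the interior of a
  cylinder of level $n+i$.
\end{lemma}
\begin{proof}
  The cylinders of level $n+i$ that meet $F(J)$ have at most
  $c_0|J|\beta^n/4+2(n+i)+2$ endpoints.  Each endpoint excludes at most two
  of the full cylinders given by Lemma~\ref{lem:count}.  The condition on
  the closure of~$[w]$ excludes at most one more.
\end{proof}

\begin{definition}
  Let $0<|s|\le s_0$ and write $g_t(u)=su+t$.  The \emph{states} of the
  \emph{transducer of slope~$s$} are the real numbers~$t$ such that $g_t$
  maps $[0,1)$ into itself.  There is a \emph{transition}
  $t\trans{w|z}t'$ of \emph{length}~$n$, with \emph{input} $w\in A^n$ and
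  \emph{output} $z\in A^n$, if $w$ is full, the closure of~$[w]$ lies in
  $[0,1)$, the closure of $g_t([w])$ lies in the interior of~$[z]$, and
  \begin{equation} \label{eq:next}
    t'=\beta^nt+s\val{w}-\val{z}.
  \end{equation}
  The slope~$s$ is \emph{preserving} if, for some state~$t$, the map~$g_t$
  sends every normal number to a normal number.
\end{definition}

Equation~\eqref{eq:next} means that $T^ng_t=g_{t'}T^n$ on~$[w]$, so $t'$ is
a state.  A \emph{run} is a sequence of consecutive transitions.  A finite
run composes into a single transition.  The input of an infinite run
from~$t$ is the expansion of a number~$x$, because the closure of each
successive cylinder lies in the previous one.  The output is then the
expansion of~$g_t(x)$.

Throughout the paper, $k$ is a large integer and $m=\lceil\sqrt k\,\rceil$.
Lemma~\ref{lem:good} gives the following properties for large~$k$, uniformly
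in the state~$t$.
\begin{enumerate}[label=(T\arabic*),itemsep=0cm]
\item The input cylinders of the transitions of length~$k$ from~$t$ have
  total length at least $c_0/4$.
\item Each subinterval of $[0,1)$ of length at least $\beta^{m-k}$ contains
  one of these cylinders.
\end{enumerate}

\begin{lemma} \label{lem:powers}
  Suppose that an affine map~$F$ of slope $a\ne0$ sends an interval
  $J\subset[0,1)$ into $[0,1)$, and the normal numbers of~$J$ to normal
  numbers.  Then each $s=a^j\beta^i$ with $j\ge1$, $i\in\Z$ and
  $|s|\le s_0$ is preserving.
\end{lemma}
\begin{proof}
  For $j=1$, take a cylinder~$[w]$ given by Lemma~\ref{lem:good}.  The map
  $u\mapsto T^{n+i}F(\beta^{-n}(\val{w}+u))$ is an affine self-map of
  $[0,1)$ of slope $a\beta^i$ that preserves normality.  For $j>1$, apply
  the case $j=1$ to the $j$-th iterate of such a map.
\end{proof}

All our counterexamples are obtained from the next lemma.

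\begin{lemma} \label{lem:concat}
  Fix a slope~$s$ and $L\ge1$.  Suppose that for each~$r$ there is
  $k_r\ge r$ with the following property: from each state start arbitrarily
  long runs, made of transitions of length~$k_r$ with $r$-typical inputs,
  whose total output~$z$ satisfies $|z|_{0^L}\ge2\mu[0^L]\,|z|$.  Then $s$
  is not preserving.
\end{lemma}
\begin{proof}
  Start from any state~$t$ and concatenate such runs for $r=1,2,\ldots$.
  Choose the total length of the $r$-th run to be at least $r$ times the
  sum of $k_{r+1}$ and the lengths of the previous runs.  The input is the
  expansion of a normal number~$x$.  The word~$0^L$ has upper frequency at
  least $2\mu[0^L]$ in the output, so $g_t(x)$ is not normal.
\end{proof}

\section{Coincidences between transitions} \label{sec:coinc}

Let $M_k$ be the largest number of transitions of length~$k$ with the same
origin and the same end.  By Lemma~\ref{lem:count}, $M_k=O(\beta^k)$.

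\begin{theorem} \label{thm:coinc}
  If the slope~$s$ is preserving, then
  $\lim_{k\to\infty}\frac1k\log M_k=\log\beta$.  In particular,
  $s\in\Q(\beta)$.
\end{theorem}

The proof needs two lemmas.  The first one says that, outside a very small
set of states, a typical input can produce a biased output.

\begin{lemma} \label{lem:rich}
  Fix a slope~$s$ and $\varepsilon\in(0,1)$.  There is $L\ge1$ such that
  the following holds for each~$r$ and each large enough~$k$.  Call a
  transition of length~$k$ \emph{rich} if its input is $r$-typical and its
  output contains at least $(2/\varepsilon)\mu[0^L]k$ occurrences of~$0^L$.
  The set~$B$ of states from which no rich transition starts is covered by
  at most $2^{\varepsilon k}$ intervals of length $2\beta^{-k}$.
\end{lemma}
\begin{proof}
  Let $Q\ge9\beta^2$ be an integer, and let $L$ be the largest integer with
  $\beta^{-L}\ge9\beta/Q$.  Put
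  \begin{displaymath}
    R=Q^{\varepsilon/(2\log\beta)},\qquad
    \kappa=\frac{R}{6Q\log(2Q)},\qquad
    \gamma=\frac2\varepsilon\mu[0^L].
  \end{displaymath}
  By (P1), $\gamma=O(1/Q)$.  We fix $Q$ so large that
  $\kappa\varepsilon\ge9\gamma$.  Let $\rho_j=|s|Q^{-j}/3$, and let $n_j$
  be the least integer with $\beta^{-n_j}\le\rho_j$.  The $n_j$ are
  distinct and $\beta^{-n_j-L}\ge9\rho_{j+1}$.  Let $h$ be the least
  integer with $\rho_h\le\beta^{-k}$.  Let $N_j(v)$ be the number of
  indices $i\in[j,h)$ such that
  $(v-\rho_{i+1},v+\rho_{i+1})\subset T^{-n_i}[0^L]$.

  We claim the following for $0\le j\le h$.  Let $W$ be an open interval of
  length $3\rho_j$.  Let $E$ be a non-empty set of points at mutual
  distances at least~$\beta^{-k}$, contained in an interval
  $[e,e+\rho_j)$.  If $W+E\subset[0,1)$, then
  \begin{equation} \label{eq:claim}
    \frac1{|W|}\int_W\max_{t\in E}N_j(v+t)\,dv
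    \ge\kappa\bigl(\log\#E-(h-j)\log R\bigr).
  \end{equation}
  For $j=h$, the set~$E$ is a singleton and the claim is clear.  We proceed
  by descending induction.  Write $\rho=\rho_j$ and $\rho'=\rho_{j+1}$.
  Cut $W$ into $Q$ equal pieces, and split $E$ into parts by cutting
  $[e,e+\rho)$ into $Q$ equal intervals.  If some part has at least $\#E/R$
  points, apply the induction hypothesis to this part and to each piece
  of~$W$.

  Otherwise, at least $R/2$ parts are \emph{heavy}, that is, have at least
  $\#E/(2Q)$ points.  Let $\alpha$ be the left endpoint of~$W$.  The
  interval $[\alpha+e+\rho,\alpha+e+3\rho)$ lies in $W+E$, so its first
  half contains the left endpoint~$p$ of a cylinder of level~$n_j$.  Since
  $T^{n_j}v\le\beta^{n_j}(v-p)$ for $v\ge p$, the interval $[p,p+9\rho')$
  lies in $T^{-n_j}[0^L]$.  To a heavy part $E'\subset[e',e'+\rho')$,
  associate the first piece~$W'$ whose left endpoint is at least
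  $p-e'+\rho'$.  Then $W'+E'\subset(p+\rho',p+8\rho')$, and therefore
  $N_j=N_{j+1}+1$ on $W'+E'$.  A piece is associated with at most three
  parts, so at least $R/6$ pieces are associated with one.  Apply the
  induction hypothesis to each piece, with an associated part if there is
  one and with any heavy part otherwise.  The loss $\kappa\log(2Q)$ equals
  the gain $R/(6Q)$, which proves~\eqref{eq:claim}.

  Suppose now that $B$ has no covering as in the statement.  It then
  contains more than $2^{\varepsilon k}$ points at mutual distances at
  least~$\beta^{-k}$.  A fixed proportion of them form a set~$E$ inside an
  interval of length~$\rho_0$.  Since $h\log R\le\varepsilon k/2+O(1)$,
  the claim shows that $\max_{t\in E}N_0(g_t(u))$ has mean at least
  $3\gamma k$ over $u\in[0,1)$.  This function is at most~$k$, so it is at
  least $2\gamma k$ on a set of measure at least~$\gamma$.

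  By \eqref{eq:ld} and Lemma~\ref{lem:count}, some~$u$ in this set lies in
  a cylinder of level $k-2m$ whose word is $2r$-typical and whose length is
  at least $\beta^{m-k}$.  Take $t\in E$ with $N_0(g_t(u))\ge2\gamma k$.
  By (T2), this cylinder contains the input cylinder~$[w]$ of a transition
  of length~$k$ from~$t$.  The word~$w$ is $r$-typical.  Each point of
  $g_t([w])$ is within $\beta^{2m-k}$ of~$g_t(u)$.  Hence each index~$i$
  counted by $N_0(g_t(u))$ with $\rho_{i+1}\ge\beta^{2m-k}$ gives an
  occurrence of~$0^L$ in the output.  There are at least
  $2\gamma k-O(m)\ge\gamma k$ such indices, which contradicts $t\in B$.
\end{proof}

Distinct states can be extremely close when $\beta$ or~$s$ is
transcendental.  The second lemma replaces a lower bound on their distance.
It uses the averaged entropy of~\cite{Varju19}.  Let $Z$ and~$V$ be random
variables with finitely many values, $Z$ being real.  Let $\theta$ be
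uniform on $[0,2)$ and independent of them.  For $y\in\R$, put
$Y=2^yZ+\theta$ and
\begin{displaymath}
  \psi_{Z|V}(y)=
  H\bigl(\lfloor Y\rfloor\bigm|\lfloor Y/2\rfloor,V,\theta\bigr)\in[0,1].
\end{displaymath}
We write $\psi_Z$ when $V$ is constant.  With
$H_y=H(\lfloor Y\rfloor\mid V,\theta)$, we have
$\psi_{Z|V}(y)=H_y-H_{y-1}$.  The following properties are then immediate.
\begin{enumerate}[label=(E\arabic*),itemsep=0cm]
\item $\int_{-\infty}^{y_0}\psi_{Z|V}=\int_{y_0-1}^{y_0}H_y\,dy$, and
  $\int_\R\psi_{Z|V}=H(Z\mid V)$.
\item $\psi_{Z|V,V'}\le\psi_{Z|V}$.
\item If $\lambda>0$ and $c$ is a function of~$V$, then
  $\psi_{\lambda Z+c|V}(y)=\psi_{Z|V}(y+\log\lambda)$.
\end{enumerate}

\begin{lemma} \label{lem:scales}
  Let $0<\delta\le1$, and let $S$ be a sum of $\lceil4/\delta^2\rceil$
  independent copies of~$Z$.  The set $\{y:\psi_{Z|V}(y)\ge\delta\}$ meets
  at most $48\log(2/\delta)H(S)$ of the intervals $[j,j+1)$, $j\in\Z$.
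\end{lemma}
\begin{proof}
  Fix $y$ with $\psi_{Z|V}(y)\ge\delta$ and put $\eta=\delta^2/4$.  Let
  $\tilde Z$ be a conditionally independent copy of~$Z$ given
  $(\lfloor Y/2\rfloor,V,\theta)$, and let $\tilde Y=2^y\tilde Z+\theta$.
  The entropy of the law $(p,1-p)$ is at most $2\sqrt{p(1-p)}$.  By the
  Cauchy--Schwarz inequality, $\lfloor Y\rfloor\ne\lfloor\tilde Y\rfloor$
  with probability at least $\delta^2/2$.  In that case an odd integer
  separates $Y$ from~$\tilde Y$.  The probability that $Y$ is within~$\eta$
  of an odd integer is~$\eta$.  Hence, with probability at least~$\eta$,
  \begin{equation} \label{eq:gap}
    \eta\le2^y|Z-\tilde Z|<2.
  \end{equation}
  The pair $(Z,\tilde Z)$ is exchangeable.  So, given the set
  $\{Z,\tilde Z\}$, the variable~$Z$ is uniform on this set.

  Make this construction independently for each term of~$S$.  With
  probability at least $1/2$, some term satisfies~\eqref{eq:gap}.
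  Condition on all the sets $\{Z,\tilde Z\}$, and on all the terms except
  the first one that satisfies~\eqref{eq:gap}.  Then $S$ is uniform on two
  points at a distance~$\Delta$ with $\eta\le2^y\Delta<2$.  For such a law,
  $\psi(y')=2^{y'}\Delta/2\ge1/4$ on the unit interval where
  $1/2\le2^{y'}\Delta\le1$.  By (E2),
  \begin{displaymath}
    \int_{y-2}^{y+\log(1/\eta)}\psi_S\ge\frac18.
  \end{displaymath}
  Choose one such~$y$ in each interval $[j,j+1)$ that contains one, and add
  these inequalities.  Each real number lies in at most $6\log(2/\delta)$
  of the ranges of integration, and we conclude by (E1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coinc}]
  Fix $\varepsilon\in(0,1)$ and take $L$ from Lemma~\ref{lem:rich}.  Since
  $s$ is preserving, the hypothesis of Lemma~\ref{lem:concat} fails for
  some~$r$.  So, for each $k\ge r$, there is a state~$t_0$ with the
  following property.  In every long enough run from~$t_0$ made of
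  transitions of length~$k$ with $r$-typical inputs, the proportion of rich
  transitions is less than~$\varepsilon$.  Below, $k$ is large in terms of
  $\varepsilon$ and~$r$, and $N$ is large in terms of $k$ and~$t_0$.
  Implied constants depend only on $\beta$ and~$s$.

  \paragraph{A random run.}
  Let $\omega_1,\omega_2,\ldots$ be independent and uniformly distributed
  among the full words of length $k-m$.  We choose transitions
  $t_{n-1}\trans{w_n|z_n}t_n$ of length~$k$ by the following rule, all
  remaining choices being fixed in advance.
  \begin{itemize}[itemsep=0cm]
  \item If $t_{n-1}\in B$ and $\omega_n$ is $2r$-typical, take a transition
    whose input starts with~$\omega_n$.  We call such a step \emph{regular}.
  \item If $t_{n-1}\notin B$, take a rich transition.
  \item Otherwise, take any transition with an $r$-typical input.
  \end{itemize}
  These transitions exist by (T2), and all inputs are $r$-typical.
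  By~\eqref{eq:ld} and the choice of~$t_0$, the expected number of
  irregular steps among the first~$N$ is at most $2\varepsilon N$.

  We attach a label~$\Lambda_n$ to step~$n$.  For an irregular step, it is
  $(\omega_n,w_n,z_n)$.  For a regular step, it consists of an interval~$J$
  of the covering of~$B$ that contains $t_{n-1}$, the last $m$ digits
  of~$w_n$, and the rank of~$[z_n]$ among the $O(k)$ cylinders of level~$k$
  that meet $s[w_n]+J$.  Given~$\Lambda_n$, each of $\omega_n$ and
  $(w_n,z_n)$ determines the other.  Counting labels gives
  \begin{equation} \label{eq:labels}
    \frac1N\sum_{n=1}^NH(\Lambda_n)=O(\varepsilon k).
  \end{equation}

  \paragraph{Each window of scales carries little entropy.}
  Put $\ell=k\log\beta$ and $X_n=s\val{w_n}-\val{z_n}$, so that
  $t_n=\beta^kt_{n-1}+X_n$.  By (E3) and (E2),
  \begin{displaymath}
    \psi_{t_{n-1}|X_n}(y+\ell)=\psi_{t_n|X_n}(y)\le\psi_{t_n}(y).
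  \end{displaymath}
  The function $\psi_{t_{n-1}}-\psi_{t_{n-1}|X_n}$ is non-negative, with
  integral $I(t_{n-1};X_n)$.  This is at most $H(\Lambda_n)$, because $X_n$
  is a function of $(\omega_n,\Lambda_n)$ and $\omega_n$ is independent
  of~$t_{n-1}$.  Hence, for each~$y_0$,
  \begin{displaymath}
    \int_{-\infty}^{y_0+\ell}\psi_{t_{n-1}}
    \le\int_{-\infty}^{y_0}\psi_{t_n}+H(\Lambda_n).
  \end{displaymath}
  Summing over~$n$, we obtain
  \begin{displaymath}
    \sum_{n=1}^N\int_{y_0}^{y_0+\ell}\psi_{t_n}
    \le\sum_{n=1}^NH(\Lambda_n)+\int_{-\infty}^{y_0+\ell}\psi_{t_N}.
  \end{displaymath}
  Since $t_N\in[0,1)$, the last term is at most $\max(y_0+\ell,0)+2$.  Now
  let $\chi=\frac1N\sum_n\psi_{X_n|t_{n-1}}$.  By (E3) and (E2), it is at
  most $\frac1N\sum_n\psi_{t_n}$.  All the~$X_n$ take their values in one
  finite set, so $\chi$ vanishes to the right of a point that does not
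  depend on~$N$.  For large~$N$, it follows that
  \begin{equation} \label{eq:window}
    \int_{y_0}^{y_0+\ell}\chi=O(\varepsilon k)
    \quad\text{for every } y_0\in\R.
  \end{equation}

  \paragraph{Few windows matter.}
  Choose $(n,i)$ uniformly in $\{1,\ldots,N\}\times\{0,\ldots,k-1\}$,
  independently of the run.  Put $Z=\beta^iX_n$ and $V=(n,i,t_{n-1})$.
  Then $\psi_{Z|V}(y)=\frac1k\sum_i\chi(y+i\log\beta)$.
  By~\eqref{eq:window}, the integral of $\psi_{Z|V}$ is $O(\varepsilon)$ on
  each interval of length $\log\beta$, and thus on each unit interval.

  A sum of $K$ copies of~$Z$ has the form $sP_1(\beta)-P_2(\beta)$, where
  $P_1$ and~$P_2$ are polynomials of degree less than~$2k$ with integer
  coefficients in $[0,K\#A)$.  Its entropy is at most $4k\log(K\#A)$.  By
  Lemma~\ref{lem:scales}, the set $\{\psi_{Z|V}\ge\delta\}$ is therefore
  covered by $O(k\log^2(2/\delta))$ unit intervals.  Consequently
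  \begin{align*}
    \frac1N\sum_{n=1}^NH(X_n\mid t_{n-1})=\int_\R\psi_{Z|V}
    &\le\int_0^\varepsilon|\{\psi_{Z|V}\ge\delta\}|\,d\delta
      +\int_{\{\psi_{Z|V}\ge\varepsilon\}}\psi_{Z|V}\\
    &=O\bigl(\varepsilon k\log^2(2/\varepsilon)\bigr).
  \end{align*}

  \paragraph{Conclusion.}
  Given $t_{n-1}$ and~$X_n$, there are at most $M_k$ possible transitions.
  The transition and its label determine~$\omega_n$.  Hence
  \begin{displaymath}
    k\log\beta-O(m)\le H(\omega_n\mid t_{n-1})
    \le H(X_n\mid t_{n-1})+\log M_k+H(\Lambda_n).
  \end{displaymath}
  Averaging over~$n$ gives
  $\log M_k\ge k\log\beta-O(\varepsilon k\log^2(2/\varepsilon))$ for all
  large~$k$, which proves the first statement.  Finally, two distinct
  transitions of the same length with the same origin and end have inputs
  $w\ne w'$ and satisfy $s(\val{w}-\val{w'})=\val{z}-\val{z'}$.  Since
  $\val{w}\ne\val{w'}$, we get $s\in\Q(\beta)$.
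\end{proof}

\section{Main Result} \label{sec:main}

\begin{theorem} \label{thm:main}
  Let $\beta>1$ and $a\ne0$ be real numbers.  Consider the following
  statements about normality in base~$\beta$.
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item The base~$\beta$ is a Pisot number and $a\in\Q(\beta)$.
  \item For each $b\in\Q(\beta)$ and each normal~$x$, the number
    $ax+b\bmod1$ is normal.
  \item For some real~$b$ and some interval $J\subset[0,1)$, the map
    $x\mapsto ax+b$ sends $J$ into $[0,1)$ and the normal numbers of~$J$ to
    normal numbers.
  \end{enumerate}
  Then (1) implies (2), (2) implies (3), and (3) implies that
  $a\in\Q(\beta)$.  If $\log|a|/\log\beta$ is irrational, the three
  statements are equivalent.
\end{theorem}

Some restriction on~$a$ is needed in the last assertion, since
$x\mapsto x/\beta$ preserves normality in every base.  At least one of
$\log2/\log\beta$ and $\log3/\log\beta$ is irrational, so the theorem has
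the following consequence.

\begin{corollary}
  For each real $\beta>1$, the following statements are equivalent.
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item Normality in base~$\beta$ is preserved by $x\mapsto ax+b\bmod1$ for
    all rational $a\ne0$ and~$b$.
  \item It is preserved by $x\mapsto2x\bmod1$ and by $x\mapsto3x\bmod1$.
  \item The base~$\beta$ is a Pisot number.
  \end{enumerate}
\end{corollary}

Until the proof of Theorem~\ref{thm:main}, we assume that $\beta$ is not a
Pisot number.  We only consider slopes in the set
$\Sigma=\Q(\beta)\cap[s_0/\beta,s_0]$.  For such a slope, the states form
the compact interval $[0,1-s]$.  We define \emph{symmetric} slopes in two
cases.  We then show that there are finitely many of them, and that no other
slope in~$\Sigma$ is preserving.

\paragraph{Expanding case.}
Suppose that $\beta$ is not a Salem number.  Then $\Q(\beta)$ has an
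embedding, other than the inclusion, into a field~$\K$ in which
$\kabs{\beta}>1$, where $\K$ is $\C$ or a finite extension of some~$\Q_p$.
If $\beta$ is transcendental, send it to $\beta+1$.  If it is algebraic but
not an algebraic integer, use a finite place.  Otherwise, use a second
conjugate of modulus greater than~$1$.  Define
\begin{displaymath}
  \Phi(u)=\sum_{n\ge1}d_n(u)\beta^{-n}\in\K,\qquad
  D_t(u)=s\Phi(u)-\Phi(g_t(u)),
\end{displaymath}
where sums and products are computed in~$\K$.  The function~$\Phi$ is
bounded and right-continuous, and it is continuous outside a countable set.
It satisfies
\begin{equation} \label{eq:phi}
  \Phi(u)=\beta^{-n}\bigl(\val{w}+\Phi(T^nu)\bigr)
  \quad\text{for } u\in[w],\ |w|=n.
\end{equation}
The slope~$s$ is \emph{symmetric} if $D_t$ is constant for some state~$t$.

\paragraph{Salem case.}
Let $\zeta_1,\ldots,\zeta_e$ be the conjugates of~$\beta$ in the upper half
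plane, and let $s^{(1)},\ldots,s^{(e)}$ be the corresponding conjugates
of~$s$.  A \emph{direction} is a sequence
$f(i)=\operatorname{Re}\sum_j\eta_j\zeta_j^{-i}$, where $\eta$ is a unit
vector of~$\C^e$.  It is almost periodic and non-zero, so it does not tend
to~$0$.  Its partial sums are bounded.  The directions form a compact set,
which is stable under the shift $\sigma f(i)=f(i+1)$.  For such a sequence,
and also when $\eta$ is not a unit vector, put
$f^s(i)=\operatorname{Re}\sum_j\eta_js^{(j)}\zeta_j^{-i}$ and
\begin{displaymath}
  G_f(u)=\sum_{i\ge1}f(i)\int_0^u(d_i(v)-\bar d)\,dv,\qquad
  D_{t,f}(u)=G_{f^s}(u)-\frac1sG_f(g_t(u)).
\end{displaymath}
By (P2), the series converges uniformly.  These functions are thus jointly
continuous in $t$, $f$ and $u\in[0,1]$.  If $u\in[w]$, $|w|=n$ and
$p=\beta^{-n}\val{w}$, a change of variable gives
\begin{equation} \label{eq:G}
  G_f(u)-G_f(p)=(u-p)\sum_{i\le n}f(i)(w_i-\bar d)
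  +\beta^{-n}G_{\sigma^nf}(T^nu).
\end{equation}
The slope~$s$ is \emph{symmetric} if $D_{t,f}$ is affine for some state~$t$
and some direction~$f$.

\begin{lemma} \label{lem:finite}
  In both cases, only finitely many slopes in~$\Sigma$ are symmetric.
\end{lemma}
\begin{proof}
  Call $\tau>0$ a \emph{period on an interval~$J$} if
  $\Phi(u+\tau)-\Phi(u)$ is constant on~$J$ or, in the Salem case, if
  $G_f(u+\tau)-G_f(u)$ is affine on~$J$ for some direction~$f$.  We first
  show that the numbers~$\tau$ that are periods on $[0,1-\tau)$ are bounded
  away from~$0$.  Suppose not.  A multiple of a period is a period, so
  these numbers are dense in $(0,1)$.

  In the expanding case, right-continuity gives
  $\Phi(u+v)=\Phi(u)+\Phi(v)$ whenever $u+v<1$.  Hence
  $\Phi(\lambda/\beta)=\lambda\beta^{-1}$ for each rational
  $\lambda\in(0,1)$.  We also have $\Phi(\beta^{-2})=\beta^{-2}$.  By
  right-continuity again, each sequence of rationals that decreases to
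  $1/\beta$ in~$\R$ converges in~$\K$ to the image of~$1/\beta$.  This is
  false if $\K$ is $p$-adic.  If $\K=\C$, it forces the embedding to be the
  inclusion, which was excluded.

  In the Salem case, compactness gives a direction~$f$ such that
  $G_f(u+v)-G_f(u)$ is affine in~$u$ for every $v\in(0,1)$.  The continuous
  function~$G_f$ has vanishing third differences, so it is a polynomial of
  degree at most~$2$.  Apply~\eqref{eq:G} to the full words
  $0^{i-1}10^{q-1}$ and~$0^n$, where $n=i+q-1$.  This gives
  \begin{displaymath}
    \beta^{-n}f(i)
    =G_f(\beta^{-i}+\beta^{-n})-G_f(\beta^{-i})-G_f(\beta^{-n})+G_f(0)
    =G_f''\,\beta^{-i-n}.
  \end{displaymath}
  Thus $f(i)$ tends to~$0$, a contradiction.

  Each subinterval of $[0,1)$ of length at least $s_0/\beta$ contains a
  full cylinder of some fixed level.  By \eqref{eq:phi} or~\eqref{eq:G},
  there is therefore $\delta>0$ such that every period on such an interval
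  is at least~$\delta$.

  Let $s$ be symmetric, as witnessed by~$t$ or by $(t,f)$.  If a transition
  of length~$n$ leads from~$t$ to~$t'$, then $D_{t'}$ is constant, or
  $D_{t',\sigma^nf}$ is affine.  If another one leads to $t''>t'$,
  subtraction shows that $t''-t'$ is a period on $[t',t'+s)$.  Hence these
  transitions reach at most $1+1/\delta$ states.  By Lemma~\ref{lem:good},
  for some~$n$ depending only on~$\beta$, two of them reach the same state.
  Then $s=(\val{z}-\val{z'})/(\val{w}-\val{w'})$ for four words of
  length~$n$, which leaves finitely many possibilities.
\end{proof}

\begin{proposition} \label{pro:expanding}
  In the expanding case, each preserving slope in~$\Sigma$ is symmetric.
\end{proposition}
\begin{proof}
  For any real~$t$, the function~$D_t$ is defined on the set of
  $u\in[0,1)$ with $g_t(u)\in[0,1)$.  A \emph{cell of level~$n$} is a
  non-empty set $[w]\cap g_t^{-1}[z]$ with $|w|=|z|=n$.  Its \emph{value}
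  is $s\val{w}-\val{z}\in\K$.  Put $\lambda=\kabs{\beta}$ and
  $R=\max_{i,j\in A}\kabs{si-j}/(\lambda-1)$.  A value of level~$n$ has
  modulus at most $R(\lambda^n-1)$, and $\kabs{D_t}\le R$.

  Let $M'_n$ be the maximum, over $t\in\R$ and $y\in\K$, of the number of
  cells of level~$n$ whose value is within~$R$ of~$y$.  The value of a cell
  of level $n+n'$ is $\beta^{n'}c+c'$.  Here $c$ is the value of the cell
  of level~$n$ that contains it, and $c'$ is the value of a cell of
  level~$n'$ for the parameter~$t'$ given by~\eqref{eq:next}.  If this sum
  is within~$R$ of~$y$, then $c$ is within~$R$ of $\beta^{-n'}y$.  It
  follows that $M'_{n+n'}\le M'_nM'_{n'}$.  Since $M'_k\ge M_k$,
  Theorem~\ref{thm:coinc} gives $M'_n\ge\beta^n$ for all~$n$.

  Fix~$n$, take $N$ much larger, and choose $t$ and~$y$ that attain~$M'_N$.
  Let $U$ be the union of the cells of level~$n$ whose value is within~$R$
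  of $\beta^{n-N}y$.  It contains at least $\beta^N$ cells of level~$N$.
  By Lemma~\ref{lem:count}, it contains at most $2C_0|U|\beta^N+O_n(N)$ of
  them.  Hence $|U|\ge1/(4C_0)$.  By~\eqref{eq:phi}, the function~$D_t$ is
  within $2R\lambda^{-n}$ of a constant on~$U$.

  We now use the following observation twice.  Suppose that $t_j\to t$ and
  $y_j\to y$, and that $\kabs{D_{t_j}-y_j}$ tends to~$0$ uniformly on
  sets~$U_j$.  Since $\Phi$ is continuous outside a countable set, $D_t=y$
  almost everywhere on $\limsup U_j$.  This set has measure at least
  $\limsup|U_j|$.

  Let $n$ tend to infinity.  As $\K$ is locally compact, we get a real~$t$
  such that $D_t$ is constant on a set of positive measure.  For each
  $\delta>0$, this set has density at least $1-\delta$ in some interval
  where $D_t$ is defined.  It then has density at least $1-4\delta/c_0$ in
  one of the cylinders given by Lemma~\ref{lem:good}.  By~\eqref{eq:phi},
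  there is a state~$t'$ such that $D_{t'}$ is constant on a set of measure
  at least $1-4\delta/c_0$.  Letting $\delta$ tend to~$0$ gives a
  state~$t''$ such that $D_{t''}$ is constant almost everywhere.  This
  function is right-continuous, so it is constant.
\end{proof}

In the Salem case, the transitions of length~$k$ from a state reach only
polynomially many states, so Theorem~\ref{thm:coinc} gives no information.
We steer the conjugates of the carry instead.  The \emph{gain} of a
transition $t\trans{w|z}t'$ in the direction~$f$ is
$\sum_i(f^s(i)w_i-f(i)z_i)$.

\begin{lemma} \label{lem:steer}
  In the Salem case, let $s\in\Sigma$ be a slope that is not symmetric.
  There is $c_1>0$ such that, for all large~$k$, each state~$t$ and each
  direction~$f$, some transition of length~$k$ from~$t$ has gain at least
  $c_1k$ in the direction~$f$.
\end{lemma}
\begin{proof}
  We first show that some transition from~$t$, of some length, has gain
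  greater than~$1$.  Suppose not, and let
  \begin{displaymath}
    Z_n(u)=\sum_{i\le n}\bigl(f^s(i)d_i(u)-f(i)d_i(g_t(u))\bigr).
  \end{displaymath}
  This function is constant on each of the $O(\beta^n)$ cells
  $[w]\cap g_t^{-1}[z]$ of level~$n$.  Consider a cell of length
  $\lambda\beta^{-n}>0$, and apply Lemma~\ref{lem:good} to the middle third
  of its image under~$T^n$.  The cell contains the input cylinder of a
  transition from~$t$ of length $n+O(\log(2/\lambda))$.  Since its gain is
  at most~$1$, we have $Z_n\le O(\log(2/\lambda))$ on the cell.  As
  $\lambda\log(2/\lambda)$ is bounded, the positive part of~$Z_n$ has
  bounded integral.  By (P2), $\int Z_n$ is also bounded.  So $Z_n$ is
  bounded in~$L^1$.

  The function $D_{t,f}-D_{t,f}(0)$ is the limit of the primitives of
  $Z_n-\bar d\sum_{i\le n}(f^s(i)-f(i))$.  It thus has bounded variation,
  and it is differentiable almost everywhere.  By (T1), some point of
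  differentiability lies in the input cylinder of a transition of
  length~$n$ from~$t$ for infinitely many~$n$.  Let $t_n$ be the end of
  this transition.  On its input cylinder, $D_{t,f}$ is within
  $o(\beta^{-n})$ of an affine function.  By~\eqref{eq:G},
  $D_{t_n,\sigma^nf}$ is within $o(1)$ of an affine function on $[0,1]$.  A
  limit point of $(t_n,\sigma^nf)$ shows that $s$ is symmetric, a
  contradiction.

  For fixed words $w$ and~$z$, being a transition with gain greater
  than~$1$ is an open condition on $(t,f)$.  By compactness, the length of
  such a transition can be bounded by a constant~$n_0$.  Concatenate such
  transitions, shifting the direction accordingly, until the total length
  lies between $k-m-n_0$ and $k-m$.  Then extend the input to length~$k$
  using (T2).  The gain is at least $k/n_0-O(m)$.
\end{proof}

\begin{proposition} \label{pro:salem}
  In the Salem case, each preserving slope in~$\Sigma$ is symmetric.
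\end{proposition}
\begin{proof}
  Let $s\in\Sigma$ be a slope that is not symmetric.  Implied constants
  depend only on $\beta$ and~$s$.  The \emph{position} of a finite run with
  input~$w$ and output~$z$ is the vector
  \begin{displaymath}
    \xi=\Bigl(\sum_i(s^{(j)}w_i-z_i)\zeta_j^{-i}\Bigr)_{1\le j\le e}\in\C^e.
  \end{displaymath}
  A further transition of length~$k$ moves the position by at most $C_2k$,
  for some constant~$C_2$.  By Lemma~\ref{lem:steer}, it can be chosen so
  that the displacement has a component at least $c_1k$ along any given
  unit vector.  Put $C_3=C_2^2/c_1$.  If the position is at distance more
  than $C_3k$ from a target, some \emph{steering} transition therefore
  reduces this distance by at least $c_1k/2$.

  \paragraph{Sparse transitions.}
  Choose $m_0$ such that each subinterval of $[0,1)$ of length~$s$ contains
  a full cylinder of level~$m_0$.  Fix $\delta>0$, then a large~$r$, then a
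  large~$k$.  A transition of length~$k$ is \emph{sparse} if its input is
  $r$-typical and its output satisfies $z_i=0$ for $m_0<i\le k-m$.

  A sparse transition moves the position by at most~$\delta k$.  Indeed,
  the output contributes $O(m)$.  Since $\mu$ is mixing and $\zeta_j\ne1$,
  we have $\int|\sum_{i\le n}d_i\zeta_j^{-i}|\,d\mu=o(n)$.  Averaging over
  the windows of a large fixed length $n\le r$ then bounds the contribution
  of the input.

  Let $B$ be the set of states from which no sparse transition starts, and
  let $t\in B$.  Let $p$ be the left endpoint of a full cylinder of
  level~$m_0$ inside $g_t([0,1))$.  By (T2), some transition of length~$k$
  from~$t$ satisfies $g_t([w])\subset[p,p+\beta^{m-k})$.  Its output has
  the required zeros, so $w$ is not $r$-typical.  Moreover, $t$ is within
  $\beta^{m-k}$ of $p-s\beta^{-k}\val{w}$.  By~\eqref{eq:ld}, the set~$B$
  is covered by finitely many intervals whose total length~$b_k$ tends
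  to~$0$ exponentially fast.

  \paragraph{Choice of a target.}
  Fix a state~$t_0$.  After $n$ transitions of length~$k$, with total
  input~$w$ and output~$z$, the state is $\beta^{kn}t_0+\gamma$, where
  $\gamma=s\val{w}-\val{z}$.  The number~$\gamma$ has a fixed denominator,
  and its conjugate at $1/\beta$ is $O(1)$.  Its other $2e$ conjugates have
  the same moduli as the coordinates of the position, and the position
  determines~$\gamma$.  Consider, at time~$n$, the runs whose positions
  have norm at most~$2R$.  Taking the algebraic norm of a difference shows
  that their distinct states are at distances at least a constant
  times~$R^{-2e}$.

  Call a position \emph{bad at time~$n$} if it is that of a run of $n$
  transitions from~$t_0$ that ends in~$B$.  For $R$ large in terms of~$k$,
  at most $O(b_kR^{2e})$ positions of norm at most~$2R$ are bad at
  time~$n$.  Choose a target~$\xi^*$ uniformly in the ball of radius~$R$
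  of~$\C^e$.  The probability that it is within $C_3k$ of a position that
  is bad at time~$n$ is $O(b_kk^{2e})$, which is less than~$\delta$.  Let
  $N=\lceil R/\delta\rceil$.  We fix a target for which this event occurs
  for at most $\delta N$ of the times $n<N$.

  \paragraph{The run.}
  We build a run of $N$ transitions from~$t_0$.  When the position is at
  distance more than $C_3k$ from~$\xi^*$, take a steering transition.
  Otherwise, take a sparse transition if there is one, and any transition
  if there is none.  The last case occurs at most $\delta N$ times.  By
  following the distance to~$\xi^*$, the number of steering transitions is
  at most
  \begin{displaymath}
    \frac{R+\delta kN+C_2k\delta N}{c_1k/2}=O(\delta N).
  \end{displaymath}
  So all but a proportion $O(\delta)$ of the transitions are sparse.

  Fix $L$ with $\mu[0^L]\le1/4$, and let $r'$ be any integer.  Take
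  $\delta$ small enough, then $r$ and~$k$ large enough.  The run composes
  into a transition with an $r'$-typical input, and $0^L$ has frequency at
  least $1/2$ in its output.  Its length $kN\ge r'$ does not depend
  on~$t_0$.  By Lemma~\ref{lem:concat}, the slope~$s$ is not preserving.
\end{proof}

It remains to assemble these results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Assume (1).  Let $x$ be normal, $b\in\Q(\beta)$ and $y=ax+b\bmod1$.  The
  numbers $t_n=T^ny-aT^nx$ are bounded and satisfy
  \begin{displaymath}
    t_0\in\Q(\beta),\qquad t_n=\beta t_{n-1}+a\,d_n(x)-d_n(y).
  \end{displaymath}
  They have a common denominator.  Their other conjugates are bounded too,
  because $\beta$ is a Pisot number.  So they take only finitely many
  values, say~$K$.  A block~$z$ of~$y$, together with the values of~$t_n$
  at its two ends, determines $\val{w}$ for the block~$w$ of~$x$ at the
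  same place.  It thus determines~$w$.  Hence each block of~$y$ faces at
  most $K^2$ different blocks of~$x$.  Let $\nu$ be any limit point of the
  block frequencies of~$y$.  For each~$n$, the entropy of~$\nu$ on blocks
  of length~$n$ is at least that of~$\mu$ minus $2\log K$.  Therefore $\nu$
  has entropy $\log\beta$, and $\nu=\mu$ by (P3).  This proves~(2).

  Statement (2) implies (3) by restriction to a small interval.

  Assume (3).  By Lemma~\ref{lem:powers}, some slope $a\beta^i$ is
  preserving, so $a\in\Q(\beta)$ by Theorem~\ref{thm:coinc}.  Suppose
  moreover that $\log|a|/\log\beta$ is irrational.  Then infinitely many
  distinct numbers $a^{2j}\beta^i$ with $j\ge1$ lie in $[s_0/\beta,s_0]$.
  All of them are preserving by Lemma~\ref{lem:powers}.  If $\beta$ were
  not a Pisot number, they would all be symmetric by
  Proposition~\ref{pro:expanding} or Proposition~\ref{pro:salem}.  This
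  contradicts Lemma~\ref{lem:finite}, so (1) holds.
\end{proof}

\section{Outlook}

In a Pisot base, Theorem~\ref{thm:main} shows that the slopes of the affine
maps that preserve normality are exactly the non-zero elements
of~$\Q(\beta)$.  In the other bases, it does not classify the maps whose
slope $a\in\Q(\beta)$ has $\log|a|/\log\beta$ rational.  These include
$x\mapsto x+1/2$ and $x\mapsto1-x$.  Theorem~\ref{thm:coinc} still applies
to them, but the slope~$1$ gives symmetric slopes, through the replacement
of a prefix.  One would have to build runs that stay away from the
corresponding states.  This would open the way to an analogue, in every real
base, of Rauzy's description~\cite{Rauzy76} of the translations that
preserve normality.

\end{document}
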